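# A univalence criterion for the information in the sample eigenvalues of high-dimensional Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear spectral statistics of an elliptical sample with a nondegenerate radius obey a central limit theorem at the rate $1/\sqrt p$ instead of $1/p$. We ask whether any function of the sample eigenvalues can do better. We treat Gaussian scale mixtures with a smooth, compactly supported mixing density and no population outliers, under unimodality and edge-regularity assumptions. The answer depends on the Cauchy transform $y$ of the size-biased limiting spectral distribution. If $y$ is not univalent, an explicit linear spectral statistic regains the rate $1/p$. If $y$ is strictly univalent and the spectrum has one bulk, a Fisher information bound rules out this rate for all functions of the eigenvalues. We also give a sufficient condition, and a nearly matching necessary one, for the information matrix to stay bounded, in which case $1/\sqrt p$ cannot be improved.

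**Keywords:** Elliptical distribution; Fisher information; Linear spectral statistic; Minimax lower bound; Univalent function.

## 1. Introduction

Many procedures for a covariance matrix $\Sigma$ use only the eigenvalues of the sample covariance matrix. When the dimension $p$ is proportional to the sample size $n$, their linear spectral statistics (LSSs) converge at the rate $1/p$. This was proved for independent components in [1], and for elliptical populations with a concentrated radius in [6].

A radius that stays random changes the rate. For spherical scale mixtures [10] and complex elliptical populations [7], the central limit theorem (CLT) holds at the rate $1/\sqrt p$. Zhang, Hu and Li [15] proved this for real elliptical populations with general $\Sigma$, and [13] found a related slowdown in blockwise radial models. The data themselves still support the fast rate, since spatial signs estimate the spectral moments of the shape matrix at the rate $1/p$ [9].

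These CLTs leave two questions open. Can the limiting variance vanish for a useful test function? If not, can a nonlinear function of the eigenvalues remove the radial noise? For Gaussian spiked models, [11] showed that the eigenvalue likelihood ratio is asymptotically a function of an LSS, and [4] optimized over LSSs for a general population spectrum. Neither work allows a nondegenerate radius.

We study both questions for the elliptical population

$$
\mathbf x=\sqrt d\,\Sigma^{1/2}\mathbf z,\qquad \mathbf z\sim N(0,I_p),\quad d\sim\tilde H\ \text{independent of }\mathbf z, \tag{1}
$$

under the regularity assumptions of Section 2.2. The matrix $\Sigma$ need not be close to the identity. Let $F$ be the limiting spectral distribution (LSD), let $c=\lim p/n$, and put

$$
y(z)=c\int\frac{x}{z-x}\,dF(x). \tag{2}
$$

When $y$ takes some value twice in $\mathbb C^+$, we construct an LSS with the rate $1/p$. When $y$ is strictly univalent and $F$ has one bulk, we prove that the whole spectrum lacks the information needed for that rate. A second geometric condition makes $1/\sqrt p$ a lower bound. Changing $\Sigma$ alone can therefore move a model from the slow regime to the fast one, and there is also an intermediate regime. To our knowledge, these criteria are new.

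The proof uses signed cycles, as in [2], and identities of Schwinger–Dyson type, as in [5]. We turn these identities into relations in a Banach algebra and locate its characters. Holomorphic calculus modulo a nonclosed ideal goes back to Waelbroeck [12], and we prove the version that we need.

Section 2 states the results. Section 3 derives lower bounds for estimation and gives examples. The proofs are in Section 4, with three supporting lemmas in the Appendix.

## 2. Fisher information of the sample eigenvalues in scale mixtures

### 2.1. Preliminary

Let $X=\Sigma^{1/2}ZD^{1/2}$, where $Z$ is a $p\times n$ standard Gaussian matrix and $D=\operatorname{diag}(d_1,\dots,d_n)$ has i.i.d. entries with law $\tilde H$, independent of $Z$. Let $\lambda=(\lambda_1,\dots,\lambda_p)$ be the eigenvalues of $B_n=XX^\top/n$. Their law depends only on the eigenvalues of $\Sigma$, so we take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. The law $\tilde H$ is regarded as known.

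The score of $(X,D)$ for $\log\sigma_i$ is $S_i=\frac12\sum_j(Z_{ij}^2-1)$. The Fisher information matrix of $\lambda$ is the covariance matrix of $\mathbb E(S\mid\lambda)$. We write $\mathcal I_p$ for its largest eigenvalue. For a statistic $T=T(\lambda)$, the Cramér–Rao inequality gives

$$
\Big|\sum_i\mu_i\frac{\partial\,\mathbb ET}{\partial\log\sigma_i}\Big|^2\le \operatorname{Var}(T)\,\mathcal I_p\sum_i|\mu_i|^2. \tag{3}
$$

Let $H$ be the LSD of $\Sigma$. On the Riemann sphere $\hat{\mathbb C}$, off the respective supports, define

$$
\psi(v)=c\int\frac{\sigma\,dH(\sigma)}{v-\sigma},\qquad
\tilde\psi(w)=\int\frac{t\,d\tilde H(t)}{w-t}.
$$

We also use the possibly infinite quantities

$$
\alpha(v)=c\int\frac{\sigma^2dH(\sigma)}{|v-\sigma|^2},\qquad
\beta(w)=\int\frac{t^2d\tilde H(t)}{|w-t|^2}.
$$

By [14] and [3, Propositions 1.1 and 1.2], for each $z\in\mathbb C^+$ there is exactly one pair $(v(z),w(z))\in\mathbb C^+\times\mathbb C^+$ with

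$$
\psi(v)=\tilde\psi(w)=\frac{z}{vw}. \tag{4}
$$

The pair is holomorphic in $z$, and the common value in (4) is $y(z)$. In the notation of [15], $w=-1/s_1$ and $v=-1/s_2$.

The law $F$ has a continuous density on $(0,\infty)$ [3, Theorem 3.1]. We say that $F$ has *one bulk* if the set where this density is positive is an interval. We call $y$ *strictly univalent* if, for some $\varepsilon>0$,

$$
|y(z)-y(z')|\ge \frac{\varepsilon|z-z'|}{(1+|z|)(1+|z'|)},\qquad z,z'\in\mathbb C^+. \tag{5}
$$

An *inverse branch of $\psi$* on an open set $\mathcal U\subset\mathbb C$ containing $0$ is a meromorphic map $V:\mathcal U\to\hat{\mathbb C}\setminus\operatorname{supp}H$ with $V(0)=\infty$ and $\psi\circ V=\mathrm{id}$.

### 2.2. Main results

We make the following assumptions.

- **A1.** $p/n\to c\in(0,\infty)$.
- **A2.** The empirical law of $(\sigma_i)$ converges weakly to a law $H$ with compact support in $(0,\infty)$, and $\max_i\operatorname{dist}(\sigma_i,\operatorname{supp}H)\to0$.
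- **A3.** $\alpha=\infty$ on $\operatorname{supp}H$.
- **A4.** $\tilde H$ has a density $\rho\in C^2(\mathbb R)$ with support $[a,b]\subset(0,\infty)$, and $t\rho(t)$ is unimodal.
- **A5.** $\beta(a)>c$ and $\beta(b)>c$.

Assumptions A3 and A5 are edge-regularity conditions. A3 holds if $H$ is finitely supported, or if its support is a finite union of intervals on which it has a density bounded below. A5 holds whenever $a/(b-a)\ge\sqrt c$.

Taking $T=\operatorname{tr}B_n$ in (3) shows that $\mathcal I_p$ is bounded away from zero, and clearly $\mathcal I_p\le n/2$. The natural error scale for a spectral average of $\Sigma$ is $(p\mathcal I_p)^{-1/2}$. Thus $\mathcal I_p\asymp p$ corresponds to the rate $1/p$, and $\mathcal I_p\asymp1$ to the rate $1/\sqrt p$.

To exclude the trivial confounding of scale with radius, we use paths that preserve the trace. For a continuous real function $g$, let

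$$
\Sigma_\theta=\operatorname{diag}\big(\sigma_i\{1+\theta(g(\sigma_i)-\bar g_p)\}\big),\qquad
\bar g_p=\frac{\sum_i\sigma_ig(\sigma_i)}{\sum_i\sigma_i}. \tag{6}
$$

**Theorem 1.** *Assume A1–A5, and suppose that $y(z_1)=y(z_2)$ for distinct $z_1,z_2\in\mathbb C^+$. Then $\mathcal I_p\asymp p$. More precisely, there are deterministic points $z_{2,n}\to z_2$ such that*

$$
T_n=\sum_{i=1}^p\{\log(\lambda_i-z_1)-\log(\lambda_i-z_{2,n})\}
$$

*has bounded variance. For a suitable $g$, a test based on $T_n$ distinguishes $\Sigma$ from $\Sigma_{\theta_p}$ with vanishing error probabilities whenever $\theta_p\to0$ and $p|\theta_p|\to\infty$.*

The next theorem is the converse. It applies to all functions of the eigenvalues.

**Theorem 2.** *Assume A1–A5. Then $\mathcal I_p=o(p)$ under either of the following conditions:*

(i) *$F$ has one bulk and $y$ is strictly univalent;*

(ii) *the measure $\sigma\,dH(\sigma)$ has a bounded unimodal density.*

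Finally, let $\mathcal W=\tilde\psi(\hat{\mathbb C}\setminus[a,b])$. By A4 and Lemma 2, this is a bounded, simply connected domain containing $0$.

**Theorem 3.** *Assume A1–A5.*

(i) *If $\psi$ has an inverse branch on a simply connected domain containing $\overline{\mathcal W}$, then $\mathcal I_p\asymp1$.*

(ii) *If $\psi$ has no inverse branch on $\mathcal W$, then $\mathcal I_p\to\infty$.*

**Remark 1.** One observation from $N(0,\Sigma)$ has information matrix $\frac12I_p$ for $(\log\sigma_i)$. In Theorem 3(i), the spectrum of all $n$ observations thus carries no more information than a bounded number of Gaussian observations. In Theorem 1, by contrast, the $\sqrt p$ normalization of [15] gives a degenerate limit for $T_n/p$.

**Remark 2.** If $\operatorname{supp}H$ is an interval, then $F$ has one bulk by Lemma 3(iii). Theorems 1 and 2 then decide whether $\mathcal I_p\asymp p$, except in the borderline case where $y$ is univalent but (5) fails. We do not settle that case, the case of a univalent $y$ with several bulks, or the borderline between the two parts of Theorem 3.

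## 3. Applications

### 3.1. Application to the estimation of spectral averages

**Corollary 1.** *Let $\varphi\in C^1(0,\infty)$, with $\varphi'$ nonconstant on $\operatorname{supp}H$. Take $g=\varphi'$ in (6), and put $\xi_p(\theta)=p^{-1}\operatorname{tr}\varphi(\Sigma_\theta)$. Let $\hat\xi_p$ be any function of $\lambda$.*

(i) *Under the hypotheses of Theorem 2, for every $K>0$,*

$$
\liminf_{p\to\infty}\sup_{|\theta|\le p^{-1/2}}\Pr{}_\theta\{|\hat\xi_p-\xi_p(\theta)|\ge K/p\}\ge\tfrac12 .
$$

(ii) *Under the hypotheses of Theorem 3(i), for some $\varepsilon>0$ that does not depend on the estimator,*

$$
\liminf_{p\to\infty}\sup_{|\theta|\le p^{-1/2}}\Pr{}_\theta\{|\hat\xi_p-\xi_p(\theta)|\ge \varepsilon/\sqrt p\}\ge\tfrac14 .
$$

**Proof.** Every sequence $\Sigma_{\theta_p}$ with $\theta_p\to0$ satisfies A2 with the same $H$. The bounds on $\mathcal I_p$ are therefore uniform over $|\theta|\le p^{-1/2}$. Applying (3) to indicators shows that the laws of $\lambda$ at $0$ and at $\theta$ are within $C|\theta|(p\sup\mathcal I_p)^{1/2}$ in total variation. Meanwhile, with $\bar g=\lim\bar g_p$,

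$$
\xi_p'(\theta)\to\int\sigma(\varphi'-\bar g)^2dH>0
$$

uniformly. Apply Le Cam's two-point bound, with $\theta$ a large multiple of $1/p$ in (i) and a small multiple of $1/\sqrt p$ in (ii). □

**Remark 3.** In (1), the squared radius divided by $p$ is $d\chi_p^2/p$. Corollary 1 and the testing statement of Theorem 1 also hold when this ratio has exactly the law $\tilde H$, which satisfies the bounded-support assumption of [15].

Indeed, Taylor's formula shows that the density $\rho_p$ of $d\chi^2_p/p$ satisfies $|\rho_p-\rho|\le C/p$ on $[a/2,2b]$. Its mass outside $[a-\varepsilon,b+\varepsilon]$ is exponentially small. Treating the $\varepsilon$-neighborhoods of $a$ and $b$ separately gives

$$
\int(\sqrt{\rho_p}-\sqrt\rho)^2\le C\varepsilon/p+C_\varepsilon/p^2 .
$$

The total variation distance between the two samples therefore tends to zero.

### 3.2. Examples of the three regimes

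Suppose that $\mathbb Ed=1$. Put $\gamma_2=\mathbb Ed^2$ and $\rho_*=\max_t t\rho(t)$, and let $0<\delta<1$.

**Two population eigenvalues.** Let $H$ give equal mass to $1-\delta$ and $1+\delta$. Then

$$
\psi(v)=\frac{c(v-1+\delta^2)}{(v-1)^2-\delta^2}.
$$

This function vanishes at $\infty$ and at $v_0=1-\delta^2$. The function $\kappa$ defined in (7) below satisfies $\kappa(\infty)=0$ and $\kappa(v_0)=c\gamma_2/\delta^2$.

If $\kappa(v_0)<1$, Lemma 3(i) shows that $v(\mathbb C^+)$ contains upper half-neighborhoods of both points. The map $\psi$ sends each onto a lower half-neighborhood of $0$, so $y$ is not univalent. Hence

$$
\delta^2>c\gamma_2\quad\Longrightarrow\quad\mathcal I_p\asymp p .
$$

The critical values of $\psi$ are $\frac c2(-1\pm \mathrm i\sqrt{\delta^{-2}-1})$, so $\psi$ has an inverse branch on the open horizontal strip between them. Since $|\Im\tilde\psi|\le\pi\rho_*$,

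$$
c\sqrt{\delta^{-2}-1}>2\pi\rho_*\quad\Longrightarrow\quad\mathcal I_p\asymp1 .
$$

**A uniform population spectrum.** Let $H$ be uniform on $[1-\delta,1+\delta]$. Theorem 2(ii) applies. Also $|\Im\psi|\le\pi c(1+\delta)/(2\delta)$, whereas $\sup|\Im\tilde\psi|=\pi\rho_*$. Together with Theorem 3(ii), this gives

$$
\rho_*>\frac{c(1+\delta)}{2\delta}\quad\Longrightarrow\quad\mathcal I_p\to\infty\ \text{ and }\ \mathcal I_p=o(p).
$$

All three regimes occur with $c=1/4$ and $\rho(t)=140(t-\frac12)^3(\frac32-t)^3$ on $[\frac12,\frac32]$:

| Population spectrum $H$ | Information |
|---|---|
| Equal atoms at $0.4$ and $1.6$ | $\mathcal I_p\asymp p$ |
| Uniform on $[0.5,1.5]$ | $1\ll\mathcal I_p\ll p$ |
| Equal atoms at $0.99$ and $1.01$ | $\mathcal I_p\asymp1$ |

## 4. Technical details

The main work is to bound $\mathcal I_p$ from above. We encode a function of $\lambda$ by its Hermite coefficients along cycles. Rotation invariance relates these coefficients, and the relations let us replace a perturbation of $\Sigma$ by a perturbation of the radii. The radii are $n$ i.i.d. variables, so their score has standard deviation $O(\sqrt n)$.

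Throughout, finitely many values of $n$ may be discarded. By Lemma 2, $\tilde\psi$ is univalent. On the open set $\mathcal O=\psi^{-1}(\mathcal W)$, define

$$
w=\tilde\psi^{-1}(\psi(v)),\qquad
\kappa(v)=\alpha(v)\frac{\beta(w)}{|\tilde\psi(w)|^2},\qquad
\mathcal K=\{v\in\mathcal O:\kappa(v)\le1\}. \tag{7}
$$

The ratio is defined by continuity at $w=\infty$. By Lemma 3, $\mathcal K$ is compact.

For $\mu\in\mathbb C^p$, put

$$
\|\mu\|^2=\frac1n\sum_i|\mu_i|^2,\qquad \ell(\mu)=\frac1n\sum_i\sigma_i\mu_i,\qquad \hat\mu(v)=\ell\Big(\frac{\mu}{v-\sigma}\Big).
$$

For $m\in L^2(\tilde H)$, put $\ell(m)=\int tm\,d\tilde H$ and $\hat m(w)=\ell(m/(w-t))$. The transform of the all-ones vector is denoted by $\psi_n$, and $\psi_n\to\psi$ locally uniformly off $\operatorname{supp}H$. We identify a continuous function $g$ with the vector $(g(\sigma_i))$, and write $\|g\|_H$, $\ell_H(g)$ and $\hat g_H$ for the limits of $\|g\|$, $\ell(g)$ and $\hat g$.

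Let $\Phi(X)$ be real, smooth, compactly supported and invariant under left and right orthogonal transformations, with $\mathbb E\Phi^2\le1$. By averaging over the two groups, such functions are dense in the unit ball of square-integrable real functions of $\lambda$.

A *walk* of length $k$ is a sequence $\gamma=(i_1,j_1,\dots,i_k,j_k)$ of row and column indices. Its edges are $(i_r,j_r)$ and $(i_{r+1},j_r)$, where $i_{k+1}=i_1$. It is *simple* if its rows are distinct and its columns are distinct. Let $\mathrm{He}_\gamma(Z)$ be the product over distinct edges $e$ of the monic Hermite polynomial in $Z_e$ whose degree is the multiplicity of $e$. Set

$$
h(\gamma)=\mathbb E\{\Phi\,\mathrm{He}_\gamma(Z)\mid D\}.
$$

Write $[\mu,m]$ for $\mu\otimes m$. Define a linear functional on words in these symbols by $\tau_n(1)=1$ and

$$
\tau_n([\mu_1,m_1]\cdots[\mu_k,m_k])=n^{-k}\,\mathbb E\sum_{\gamma\ \rm simple}h(\gamma)\prod_{r=1}^k\mu_r(i_r)m_r(d_{j_r}).
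$$

Bessel's inequality gives $\sum_{\gamma\ \rm simple}h(\gamma)^2\le2k\,\mathbb E(\Phi^2\mid D)$. By Cauchy–Schwarz,

$$
|\tau_n([\mu_1,m_1]\cdots[\mu_k,m_k])|\le\sqrt{2k}\prod_r\|\mu_r\|\|m_r\|. \tag{8}
$$

We abbreviate $A(\mu)=[\mu,1]$, $M(m)=[1,m]$ and $Y=[1,1]$. The formula for the score gives

$$
\mathcal I_p=\frac n4\sup_{\Phi,\ \|\mu\|\le1}|\tau_n(A(\mu))|^2. \tag{9}
$$

For each $n$, fix $\Phi$ and $\mu_n$ attaining at least half of this supremum.

Let $\mathfrak A_n$ be the completed tensor algebra of these words, with norm $\sum_k(1+k)^2\|x^{(k)}\|_\pi$. Here $x^{(k)}$ is the component of length $k$, and $\|\cdot\|_\pi$ is the projective tensor norm. This is a unital Banach algebra, and $\|\tau_n\|\le1$ by (8).

Let $\mathfrak A$ be the Banach algebra of bounded sequences $x=(x_n)$ with $x_n\in\mathfrak A_n$. The sequences satisfying

$$
\sup_{\|u\|,\|u'\|\le1}|\tau_n(ux_nu')|=O(n^{-1/2})
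$$

form a two-sided ideal $\mathfrak J$, whose closure contains all null sequences. We write $x\equiv x'$ if $x-x'\in\mathfrak J$. A family of congruences is *uniform* if the implied constants are bounded.

**Lemma 1.** *Assume A1–A5.*

(i) *Fix a neighborhood of $\mathcal K$ whose closure avoids $\operatorname{supp}H$. Consider uniformly bounded sequences $G=(G_n)$ of holomorphic functions on it that vanish at $\infty$. There is a map $G\mapsto J(G)\in\mathfrak A$, with $J(G)_n$ linear in $G_n$ and $\|J(G)_n\|\le C\sup|G_n|$, such that*

$$
J(GG')\equiv J(G)J(G'),\qquad J(\hat\mu)\equiv A(\mu)
$$

*for every bounded sequence $\mu$.*

*Likewise, there is a continuous linear map $\tilde J$ on the functions holomorphic on $\hat{\mathbb C}\setminus[a,b]$ and vanishing at $\infty$, such that*

$$
\tilde J(GG')\equiv\tilde J(G)\tilde J(G'),\qquad \tilde J(\hat m)\equiv M(m).
$$

*All these congruences are uniform on bounded families.*

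(ii) *For $m\in C^1[a,b]$, we have $|\tau_n(M(m))|\le Cn^{-1/2}\|m\|_{C^1}$.*

We first deduce the upper bounds on $\mathcal I_p$ and then prove the lemma. By A4, the boundary values $\tilde\psi_\pm(t)=\tilde\psi(t\pm\mathrm i0)$ are $C^1$, and $\tilde\psi_+-\tilde\psi_-=-2\pi\mathrm i\,t\rho$. For $k\ge1$ and $\eta\notin\overline{\mathcal W}$, Cauchy's formula therefore gives

$$
\tilde\psi^k=\hat m_k,\qquad \frac{\tilde\psi}{\eta-\tilde\psi}=\hat m_\eta, \tag{10}
$$

with the $C^1$ functions

$$
m_k=\sum_{r=0}^{k-1}\tilde\psi_+^r\tilde\psi_-^{k-1-r},\qquad
m_\eta=\frac{\eta}{(\eta-\tilde\psi_+)(\eta-\tilde\psi_-)} .
$$

**Proof of Theorem 2.** Since $Y=A(1)=M(1)$, Lemma 1 and (10) give $J(\psi_n^k)\equiv Y^k\equiv M(m_k)$. Hence $\tau_n(J(P(\psi_n)))\to0$ for every polynomial $P$ with $P(0)=0$.

By Montel's theorem, every subsequence has a further subsequence along which $\hat\mu_n$ converges locally uniformly off $\operatorname{supp}H$. Call the limit $G$.

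In case (i), Lemma 3(ii) says that $\psi$ is univalent near $\mathcal K$ and that $\mathbb C\setminus\psi(\mathcal K)$ is connected. In case (ii), Lemma 2 says that $\psi$ maps $\hat{\mathbb C}\setminus\operatorname{supp}H$ conformally onto a simply connected domain. In either case, Runge's theorem makes $G$ a uniform limit of functions $P(\psi)$ on a fixed neighborhood of $\mathcal K$. As $G(\infty)=0$, we may take $P(0)=0$.

Along the subsequence,

$$
\limsup|\tau_n(A(\mu_n))|\le C\sup|G-P(\psi)|,
$$

and the right side can be made arbitrarily small. The result follows from (9). □

**Proof of (i) in Theorem 3.** Let $V$ be the inverse branch and $\mathcal U$ its domain. We have $V(y(z))=v(z)$ when $\Im z$ is large, and hence throughout $\mathbb C^+$. By Lemma 3(i) and symmetry, $V\circ\psi$ is the identity near $\mathcal K$.

Choose a smooth Jordan curve $\mathcal C\subset\mathcal U$ surrounding $\overline{\mathcal W}$. The maps $\psi_n\circ V$ fix $0$ and converge locally uniformly to the identity. Thus, for large $n$, $\psi_n$ has an inverse $V_n$ near the closed interior of $\mathcal C$, with $V_n\to V$ and $V_n(0)=\infty$. On a fixed neighborhood of $\mathcal K$, Cauchy's formula gives

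$$
\hat\mu_n=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\hat\mu_n(V_n(\eta))\,\frac{\psi_n}{\eta-\psi_n}\,\frac{d\eta}{\eta}. \tag{11}
$$

The coefficients $\hat\mu_n(V_n(\eta))$ are uniformly bounded.

By Lemma 1(i), both

$$
\eta^{-1}\Big\{1+J\Big(\frac{\psi_n}{\eta-\psi_n}\Big)\Big\}
\quad\text{and}\quad
\eta^{-1}\Big\{1+\tilde J\Big(\frac{\tilde\psi}{\eta-\tilde\psi}\Big)\Big\}
$$

are two-sided inverses of $\eta-Y$ modulo $\mathfrak J$, uniformly on $\mathcal C$. They are therefore uniformly congruent. With (10), this gives $J(\psi_n/(\eta-\psi_n))\equiv M(m_\eta)$.

Apply $\tau_n\circ J$ to (11) and use Lemma 1(ii). We obtain $\tau_n(A(\mu_n))=O(n^{-1/2})$, so $\mathcal I_p=O(1)$ by (9). □

**Proof of (i) in Lemma 1.** We establish three facts.

*Fact 1: Relations from rotation invariance.* Uniformly over bounded arguments,

$$
\ell(m')[\mu,m]-\ell(m)[\mu,m']\equiv[\mu,tm]M(m')-[\mu,m]M(tm'), \tag{12}
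$$

$$
\ell(\mu')A(\mu)-\ell(\mu)A(\mu')\equiv A(\sigma\mu)A(\mu')-A(\mu)A(\sigma\mu'). \tag{13}
$$

Write $\Phi(X)=\int\check\Phi(U)e^{\mathrm i\langle U,X\rangle}dU$, where $\check\Phi$ is an invariant Schwartz function. Let $U_\gamma$ be the product of the entries of $U$ along the edges of $\gamma$. For any walk of length $k$, Gaussian integration by parts gives

$$
h(\gamma)=(-1)^k\prod_r\sigma_{i_r}d_{j_r}\int\check\Phi(U)\,U_\gamma\, e^{-\frac12\sum\sigma_id_jU_{ij}^2}\,dU .
$$

Fix one column position of a simple walk, lying between the rows $i$ and $i'$. Let $\gamma(j)$ be the walk with $j$ in that position. Let $\gamma(j,l,j')$ be the walk with $j,l,j'$ in that position. Here $j\ne j'$, and neither occurs elsewhere in the walk.

The vector field $\sum_l(U_{lj'}\partial_{U_{lj}}-U_{lj}\partial_{U_{lj'}})$ is divergence free and annihilates $\check\Phi$. Apply it to the product of $\check\Phi$, $U_{ij}U_{i'j'}$, the remaining edge variables and the Gaussian factor. The resulting integral is zero, which says that

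$$
d_{j'}h(\gamma(j))-d_jh(\gamma(j'))=(d_j-d_{j'})\sum_{l=1}^ph(\gamma(j,l,j')). \tag{14}
$$

Now insert (12) between two words, so that its left side has total length $k$. Normalize all arguments to have norm one. Multiply (14) by $n^{-k-1}m(d_j)m'(d_{j'})$ and by the other weights, sum over the indices, and take expectations. This gives the required identity for $\tau_n$, up to two errors.

First, $\ell(m')$ is replaced by $n^{-1}\sum_{j'\notin\gamma}d_{j'}m'(d_{j'})$, and similarly for $\ell(m)$. The difference is independent of the weights on $\gamma$ and has mean square at most $Ck^2/n$. The argument for (8) bounds this error by $Ck^{3/2}n^{-1/2}$.

Second, $l$ may equal one of the $k$ rows already present. The resulting multigraph has one vertex of degree four, and all its other vertices have degree two. It has at most two double edges and arises from at most $12k$ walks. Bessel's inequality therefore gives $\mathbb E\sum h^2\le48k$ over these walks. For each of the $k$ possible coincidences there are $2k+1$ free indices. By Cauchy–Schwarz, the total error is at most

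$$
Ck\cdot n^{-k-1}\sqrt k\,n^{(2k+1)/2}=Ck^{3/2}n^{-1/2}.
$$

The weights $(1+k)^2$ in the norm absorb both powers of $k$. This proves (12).

For (13), interchange rows and columns. The first error is then controlled by $n^{-1}|\sum_{i\in\gamma}\sigma_i\mu'_i|\le C\sqrt{k/n}$, and the second is unchanged.

*Fact 2: A functional calculus.* Call a family $R(w)\in\mathfrak A/\mathfrak J$ on an open set $\Omega\subset\mathbb C$ a *pseudo-resolvent* if

$$
R(w)-R(w')=(w-w')R(w)R(w'). \tag{15}
$$

If $R_0\in\mathfrak A$ represents $R(w_0)$, then $\{1-(w-w_0)R_0\}^{-1}R_0$ is a holomorphic representative near $w_0$. For two such representatives, centered at $w_0$ and $w_1$, the defect in (15) equals

$$
\{1-(w-w_0)R_0\}^{-1}\,\{R_0-R_1-(w_0-w_1)R_0R_1\}\,\{1-(w'-w_1)R_1\}^{-1}.
$$

The middle factor is a fixed element of $\mathfrak J$. Hence (15) holds locally uniformly. Taking $w=w'$ shows that the representatives agree locally uniformly on overlaps. By subdividing contours, we may therefore integrate $R$ and use Cauchy's theorem modulo $\mathfrak J$.

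Let $G$ be holomorphic near $\hat{\mathbb C}\setminus\Omega$ and vanish at $\infty$; bounded sequences of such functions are treated termwise. Choose a smoothly bounded compact set $\Delta\subset\Omega$ such that $G$ is holomorphic near $\hat{\mathbb C}\setminus\operatorname{int}\Delta$. Define

$$
J_R(G)=\frac1{2\pi\mathrm i}\oint_{\partial\Delta}G(w)R(w)\,dw .
$$

Modulo $\mathfrak J$, this does not depend on $\Delta$. For nested sets $\Delta\subset\operatorname{int}\Delta'$, and for $w\in\partial\Delta$ and $w'\in\partial\Delta'$, we have

$$
\oint_{\partial\Delta'}\frac{G'(w')}{w-w'}dw'=0,\qquad
\frac1{2\pi\mathrm i}\oint_{\partial\Delta}\frac{G(w)}{w'-w}dw=G(w').
$$

Here $G'$ denotes a second function of the same class. Together with (15), these identities give $J_R(G)J_R(G')\equiv J_R(GG')$.

Now let $x$ be either $A$ or $M$, and write $t$ for the corresponding variable. Fact 1 gives, for every $w\in\mathbb C$,

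$$
\ell(f')x(f)-\ell(f)x(f')\equiv x(f)x((w-t)f')-x((w-t)f)x(f'). \tag{16}
$$

Let $\Omega$ be the open set of $w$ for which some bounded $\nu$ with $\ell(\nu)=1$ makes $1-e$ invertible in $\mathfrak A$, where $e=x((w-t)\nu)$. Put $R(w)=(1-e)^{-1}x(\nu)$.

Taking $f=f'=\nu$ in (16) shows that $e$ and $x(\nu)$ commute modulo $\mathfrak J$. Taking only $f'=\nu$ then gives

$$
x(f)\equiv\{\ell(f)-x((w-t)f)\}R(w). \tag{17}
$$

Let $\nu'$ and $e'$ correspond to another point $w'$. Put $f=\nu'$ in (17) and multiply on the left by $(1-e')^{-1}$. The result is (15) with $w$ and $w'$ interchanged. Thus $R$ is a well-defined pseudo-resolvent.

For $x=M$, the set $\Omega$ contains $[a,b]$. Indeed, by A4 and A5, each $w\in[a,b]$ admits an $\varepsilon>0$ such that

$$
\beta_\varepsilon=\int\frac{t^2d\tilde H(t)}{|w-t|^2+\varepsilon}>c.
$$

The function $\nu=t/\{\beta_\varepsilon(|w-t|^2+\varepsilon)\}$ satisfies $\ell(\nu)=1$ and $\|e\|_\pi^2\le p/(n\beta_\varepsilon)$. This bound stays below $1$, so the Neumann series for $(1-e)^{-1}$ converges. The same choice, using A3, shows that $\Omega\supset\operatorname{supp}H$ when $x=A$.

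Finally, choose $\Delta$ with the relevant support in its interior. Apply (17) to $f/(w-t)$ and integrate over $\partial\Delta$. Since $\oint R\equiv0$, we obtain

$$
x(f)\equiv J_R(\hat f). \tag{18}
$$

For $x=M$, this constructs $\tilde J$. To construct $J$, it remains to enlarge the domain of $R$ for $x=A$.

*Fact 3: The pseudo-resolvent of $A$ extends to $\mathbb C\setminus\mathcal K$.* Let $\mathfrak B$ be the closed unital subalgebra of $\mathfrak A/\overline{\mathfrak J}$ generated by the elements $[g,m]$, with $g$ continuous and $m\in L^2(\tilde H)$. In $\mathfrak B$, relations (12) and (13) are exact, with $\ell_H$ on the row side. The spectral radius of $[g,m]$ is at most $\|g\|_H\|m\|$.

We first show that $\mathfrak B$ is commutative. By (12), the matrix-valued map

$$
m\longmapsto\begin{pmatrix}0&[g,m]\\0&M(m)\end{pmatrix}
$$

satisfies (16). The matrices that must be inverted are triangular with invertible diagonal, so the proof of Fact 2 applies to this map.

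By Lemma 2 and Runge's theorem, there are polynomials $Q_r$ with $Q_r(\tilde\psi)\to\hat m/\tilde\psi$ locally uniformly on $\hat{\mathbb C}\setminus[a,b]$. Apply the matrix calculus to $\tilde\psi Q_r(\tilde\psi)$ and read off the upper right entry. This gives

$$
[g,m]=\lim_{r\to\infty}A(g)Q_r(Y)\quad\text{in }\mathfrak B. \tag{19}
$$

Thus the elements $A(g)$ generate $\mathfrak B$. They commute by (18) and multiplicativity.

Let $\chi$ be a character of $\mathfrak B$. Then $\chi(M(m))=\ell(m\phi)$ for some $\phi$ with $\int t^2|\phi|^2d\tilde H\le c$. Relation (12) becomes

$$
\phi(t)-\phi(t')=(t-t')\phi(t)\phi(t')\quad\text{almost everywhere}.
$$

Either $\phi=0$, or $1/\phi(t)+t$ is constant. Hence $\phi=1/(w-t)$ for some $w\in\hat{\mathbb C}$ with $\beta(w)\le c$, and so $w\notin[a,b]$.

In the same way, $\chi(A(g))=\hat g_H(v)$ for some $v$ with $\alpha(v)\le1$, so $v\notin\operatorname{supp}H$. Evaluating $\chi(Y)$ gives $\psi(v)=\tilde\psi(w)$. By (19),

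$$
\chi([g,m])=\hat g_H(v)\,\frac{\hat m(w)}{\tilde\psi(w)} .
$$

Its modulus is at most $\|g\|_H\|m\|$. Optimizing over $g$ and $m$ gives $\kappa(v)\le1$, that is, $v\in\mathcal K$.

Fix $v_0\in\operatorname{supp}H$. The construction in Fact 2 shows that $R(v_0)\in\mathfrak B$ and that $\chi(R(v_0))=1/(v-v_0)$. Consequently, for $v'\in\mathbb C\setminus\mathcal K$, no character vanishes on $1-(v'-v_0)R(v_0)$. By Gelfand's theorem, this element is invertible modulo $\overline{\mathfrak J}$.

It is then invertible modulo $\mathfrak J$ as well. Indeed, if $xx'-1\in\overline{\mathfrak J}$, then $xx'\equiv1+s$ for some $s$ with $\|s\|<1$, and the same applies to $x'x$. Therefore

$$
R(v')=\{1-(v'-v_0)R(v_0)\}^{-1}R(v_0)
$$

defines a pseudo-resolvent on $\mathbb C\setminus\mathcal K$. By (15), it agrees with the original one near $\operatorname{supp}H$. Its calculus is the required map $J$. □

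**Proof of (ii) in Lemma 1.** Put $\bar\Phi=\mathbb E(\Phi\mid D)$. Then $\sum_ih(i,j)=2d_j\,\partial\bar\Phi/\partial d_j$. Integration by parts in $d_j$ gives

$$
\tau_n(M(m))=-\frac2n\,\mathbb E\Big\{\bar\Phi\sum_{j=1}^n\frac{(t\rho m)'}{\rho}(d_j)\Big\}.
$$

The summands are i.i.d. and centered. Every nonnegative $C^2$ function on $\mathbb R$ satisfies $(\rho')^2\le2\|\rho''\|_\infty\rho$, so their variance is at most $C\|m\|_{C^1}^2$. Cauchy–Schwarz completes the proof. □

The remaining proofs use explicit LSSs. Let $\Lambda(z)=\sum_i\log(\lambda_i-z)$. A subscript $(j)$ indicates that the $j$th observation is omitted. With $\mathbf z_j$ the $j$th column of $Z$, put

$$
q_j(z)=\frac1n\mathbf z_j^\top\Sigma^{1/2}(B_{(j)}-z)^{-1}\Sigma^{1/2}\mathbf z_j,\qquad
s_n(z)=\frac1n\mathbb E\operatorname{tr}\Sigma(B_n-z)^{-1}.
$$

The rank-one update formula and the inequality $\Im(zq_j)\ge0$ give

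$$
\Lambda(z)-\Lambda_{(j)}(z)=\int_0^{d_j}\frac{q_j(z)\,dt}{1+tq_j(z)},\qquad \frac1{|1+tq_j(z)|}\le\frac{|z|}{\Im z}. \tag{20}
$$

**Proof of Theorem 1.** Since $\tilde\psi$ is univalent, $w(z_1)=w(z_2)$. Equation (4) then forces $v(z_1)\ne v(z_2)$. By Lemma 4 and Hurwitz's theorem, there are points $z_{2,n}\to z_2$ with $s_n(z_{2,n})=s_n(z_1)$.

The Efron–Stein inequality, (20) and Lemma 4 yield

$$
\operatorname{Var}T_n\le C\sum_j\mathbb E|q_j(z_1)-q_j(z_{2,n})|^2\le C .
$$

Along (6), differentiating the resolvent shows that $|\partial_\theta s_n|\le C$. The same argument therefore gives $\operatorname{Var}_\theta T_n\le C(1+n\theta^2)$.

Lemma 4 also gives, uniformly for $\theta=o(1)$,

$$
n^{-1}\partial_\theta\mathbb E_\theta T_n\to\hat g_H(v(z_2))-\hat g_H(v(z_1)).
$$

The centering $\bar g_p$ contributes nothing to this limit, because $y(z_1)=y(z_2)$. As $v(z_1)\ne v(z_2)$, the limit is nonzero for some continuous real $g$. Now (3) gives $\mathcal I_p\asymp p$, and Chebyshev's inequality gives the testing statement. □

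**Proof of (ii) in Theorem 3.** Suppose that $\mathcal I_p$ is bounded along a subsequence. Let $T=\sum_r u_r\Lambda(z_r)$ be a fixed finite linear combination. By (20) and Lemma 4, $T-T_{(j)}$ differs by $o(1)$ in $L^2$ from a constant plus $\int_a^{d_j}\sum_ru_r\{t-w(z_r)\}^{-1}dt$. The Efron–Stein inequality gives

$$
\limsup n^{-1}\operatorname{Var}T\le C\sup_{a\le t\le b}\Big|\sum_r\frac{u_r}{w(z_r)-t}\Big|^2 .
$$

Combining this with (3) and Lemma 4, we find, for every continuous $g$,

$$
\Big|\sum_ru_r\hat g_H(v(z_r))\Big|\le C\|g\|_H\sup_{a\le t\le b}\Big|\sum_r\frac{u_r}{w(z_r)-t}\Big| .
$$

By the Hahn–Banach theorem, $\hat g_H(v(z))=K_{w(z)}(g)$, where $w\mapsto K_w(g)$ is the Cauchy transform of a complex measure on $[a,b]$ of total variation at most $C\|g\|_H$. Uniqueness of analytic continuation shows that $K_w$ is linear in $g$ and that $K_w(1)=\tilde\psi(w)$.

Set $V_0(w)=\{\ell_H(1)+K_w(\sigma)\}/\tilde\psi(w)$. Then $V_0(w(z))=v(z)$ and $V_0(\infty)=\infty$. By analytic continuation,

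$$
K_w\big((V_0(w)-\sigma)g\big)=\ell_H(g),\qquad w\in\mathbb C\setminus[a,b].
$$

The functional $K_w$ is bounded on $L^2(H)$, so $K_w(g)=\ell_H(g\phi)$ for some $\phi\in L^2(H)$. The last display forces $\phi=1/(V_0(w)-\sigma)$. By A3, $V_0(w)\notin\operatorname{supp}H$, and taking $g=1$ gives $\psi(V_0(w))=\tilde\psi(w)$. Hence $V_0\circ\tilde\psi^{-1}$ is an inverse branch on $\mathcal W$, a contradiction. □

## Appendix

The first lemma is classical. The positivity used in its proof is Isii's criterion for unimodality [8].

**Lemma 2.** *Let $k\ge0$ be bounded and unimodal, with support a nondegenerate compact interval $I$. Then $G(w)=\int k(t)(w-t)^{-1}dt$ is univalent on $\hat{\mathbb C}\setminus I$.*

**Proof.** Let $t_0$ be a mode. Integration by parts gives

$$
(w-t_0)G'(w)=\int\frac{(t-t_0)\,dk(t)}{w-t}.
$$

Since $(t-t_0)\,dk\le0$, this has positive imaginary part on $\mathbb C^+$. It is the derivative of $G$ in the variable $\log(w-t_0)$, which ranges over a strip. Integrating along segments in the strip shows that $G$ is injective on $\mathbb C^+$.

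Finally, $G$ commutes with conjugation and reverses the sign of the imaginary part. On the real line it is decreasing on each side of $I$, negative on the left and positive on the right. □

The next lemma uses the inverse-function approach to the LSD, as in [3].

**Lemma 3.** *Assume A1–A5.*

(i) *$\mathcal K$ is compact, and $v(\mathbb C^+)=\{v\in\mathcal O\cap\mathbb C^+:\kappa(v)<1\}$. The map $v$ extends to a homeomorphism from the closed upper half-plane onto $\mathcal K^+=\mathcal K\cap\{\Im v\ge0\}$, where both sets include $\infty$.*

(ii) *If $F$ has one bulk and (5) holds, then $\psi$ is univalent near $\mathcal K$, and $\mathbb C\setminus\psi(\mathcal K)$ is connected.*

(iii) *If $\operatorname{supp}H$ is an interval, then $F$ has one bulk.*

**Proof.** (i) Cauchy–Schwarz gives $|\tilde\psi|^2\le\beta$ and $|\psi|^2\le c\alpha$. Hence $\alpha(v)\le1$ and $\beta(w)\le c$ on $\mathcal K$. By Fatou's lemma and A3–A5, limits of such pairs $(v,w)$ stay off the two supports. Thus $\mathcal K$ is compact.

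Define the meromorphic function $\zeta(v)=vw\tilde\psi(w)$ on $\mathcal O$, with $w$ as in (7). We have $\Im(v\psi)=-\alpha\Im v$ and $\Im(w\tilde\psi)=-\beta\Im w$. The elementary identity

$$
\Im(vy)\Im(wy)-|y|^2\Im v\,\Im w=\Im y\,\Im(vwy)
$$

then gives

$$
\Im\zeta(v)=\{1-\kappa(v)\}\,\Im v\ \frac{|\tilde\psi(w)|^2}{\int t|w-t|^{-2}d\tilde H(t)}. \tag{21}
$$

The last factor is positive and continuous, also at $w=\infty$. Uniqueness in (4) now gives the description of $v(\mathbb C^+)$, and shows that $\zeta$ inverts $v$.

The function $\zeta$ is not a real constant on any component of $\mathcal O$. Otherwise (21) would put that component inside the compact set $\mathcal K\subset\mathcal O$, making it both open and closed in $\hat{\mathbb C}$.

Let $v_0\in\mathcal K^+$ satisfy $\kappa(v_0)=1$. Then $\zeta(v_0)$ is real. If $v_0$ is real, (21) also gives $\zeta'(v_0)=0$. In either case, the local form of a nonconstant holomorphic map provides points $v\in\mathbb C^+$ arbitrarily near $v_0$ with $\Im\zeta(v)>0$. Therefore $\mathcal K^+$ is the closure of $v(\mathbb C^+)$.

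For $x\in\mathbb R\cup\{\infty\}$, the fiber $\mathcal K^+\cap\zeta^{-1}(x)$ is thus the cluster set of $v$ at $x$. This set is nonempty, connected and finite, so it is a single point. This proves (i).

(ii) By (i), $y=\psi\circ v$ extends continuously to the closed half-plane, where it is injective by (5). Since $\psi$ reverses the sign of the imaginary part, it is injective on $\mathcal K$.

The map $\psi$ is locally injective at real points and at $\infty$. At a nonreal point $v_0\in\mathcal K^+$ we have $\zeta'(v_0)\ne0$, because $\zeta$ is injective on $\{\Im v>0,\ \Im\zeta>0\}$. Then (5) gives $\psi'(v_0)\ne0$. By compactness, $\psi$ is univalent near $\mathcal K$.

The set $E=\psi(\mathcal K^+)$ is a closed topological disc in the closed lower half-plane. It meets its mirror image in the image under $y$ of the part of $\mathbb R\cup\{\infty\}$ outside the bulk. This intersection is connected. By Janiszewski's theorem, the union of two nonseparating plane compacta with connected intersection is nonseparating. Here that union is $\psi(\mathcal K)$.

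(iii) By (i), it suffices to show that the real points of $\mathcal K$, together with $\infty$, form an arc. The real points of $\mathcal O$ form an arc through $\infty$, along which $w$ increases with $v$.

For real $w\notin[a,b]$, put $u(t)=t/|w-t|$. The derivative of $\beta/\tilde\psi^2$ has the sign of $-\operatorname{Cov}(u,(w-t)^{-1})$ under the law proportional to $u\,d\tilde H$. Hence $\beta/\tilde\psi^2$ increases on $(0,a)$ and decreases on $(b,\infty)$. The analogous statement holds for $\alpha/\psi^2$.

Now use $\kappa=\alpha\cdot\beta/\tilde\psi^2=\beta\cdot\alpha/\psi^2$. To the right of $\operatorname{supp}H$, $\kappa$ decreases. To the left, $\kappa\le1$ as long as $v,w\le0$, because then $\alpha,\beta\le|\psi|$. Once $v>0$ or $w>0$, $\kappa$ increases. So $\{\kappa\le1\}$ is an arc. □

The last lemma collects standard resolvent estimates.

**Lemma 4.** *Assume A1, A2 and A4. Locally uniformly in $z\in\mathbb C^+$, and for every continuous $g$,*

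$$
\mathbb E|q_j(z)-s_n(z)|^2\le\frac Cn,\qquad s_n(z)\to-\frac1{w(z)},\qquad
\frac1n\sum_ig(\sigma_i)\frac{\partial\,\mathbb E\Lambda(z)}{\partial\log\sigma_i}\to-\hat g_H(v(z)).
$$

**Proof.** Let $G=(B_n-z)^{-1}$. Removing one observation changes $\operatorname{tr}\Sigma G$ by $O(1)$, so its variance is $O(n)$ by Efron–Stein. Given the other observations, $q_j$ has variance $O(1/n)$. These two facts prove the first bound.

Let $\tilde G=(X^\top X/n-z)^{-1}$, and let $\tilde q_i$ be the analog of $q_j$ for the $i$th row. Schur's formula gives

$$
z\tilde G_{jj}=-\frac1{1+d_jq_j},\qquad zG_{ii}=-\frac1{1+\sigma_i\tilde q_i}.
$$

Put $\tilde s_n=-z^{-1}\int t(1+ts_n)^{-1}d\tilde H$. The first identity shows that $n^{-1}\operatorname{tr}D\tilde G-\tilde s_n\to0$ in $L^2$. Hence $\tilde q_i-\tilde s_n\to0$ in $L^2$, uniformly in $i$. The second identity then gives

$$
s_n=-\frac cz\int\frac{\sigma\,dH(\sigma)}{1+\sigma\tilde s_n}+o(1).
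$$

Since $\Im(zs_n)\ge0$ and $\Im(z\tilde s_n)\ge0$, these equations put every limit point of $(s_n,\tilde s_n)$ in $\mathbb C^+\times\mathbb C^+$. By uniqueness in (4), the limit is $(-1/w,-1/v)$.

Finally, $\partial\Lambda/\partial\log\sigma_i=1+zG_{ii}$, which gives the third assertion. Local uniformity follows from Montel's theorem. □

## References

[1] Z. Bai, J.W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, Ann. Probab. 32 (2004) 553–605.

[2] D. Banerjee, Z. Ma, Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models, arXiv:1804.00567.

[3] R. Couillet, W. Hachem, Analysis of the limiting spectral measure of large random matrices of the separable covariance type, Random Matrices Theory Appl. 3 (2014); arXiv:1310.8094.

[4] E. Dobriban, Sharp detection in PCA under correlations: all eigenvalues matter, Ann. Statist. 45 (2017) 1810–1833.

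[5] A. Guionnet, J. Novak, Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion, J. Funct. Anal. 268 (2015) 2851–2905.

[6] J. Hu, W. Li, Z. Liu, W. Zhou, High-dimensional covariance matrices in elliptical distributions with application to spherical test, Ann. Statist. 47 (2019) 527–555.

[7] J. Hu, W. Li, W. Zhou, Central limit theorem for mutual information of large MIMO systems with elliptically correlated channels, IEEE Trans. Inform. Theory 65 (2019) 7168–7180.

[8] K. Isii, Note on a characterization of unimodal distributions, Ann. Inst. Statist. Math. 9 (1958) 173–184.

[9] W. Li, Q. Wang, J. Yao, W. Zhou, On eigenvalues of a high-dimensional spatial-sign covariance matrix, Bernoulli 28 (2022) 606–637.

[10] W. Li, J. Yao, On structure testing for component covariance matrices of a high dimensional mixture, J. R. Stat. Soc. Ser. B 80 (2018) 293–318.

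[11] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013) 1204–1231.

[12] L. Waelbroeck, Holomorphic functional calculus and quotient Banach algebras, Studia Math. 75 (1983) 273–286.

[13] Y. Yin, W. Zhou, The geometry of spectral fluctuations: on near-optimal conditions for universal Gaussian CLTs, with statistical applications, arXiv:2605.11372, 2026.

[14] L. Zhang, Ph.D. thesis, National University of Singapore, 2006.

[15] Y. Zhang, J. Hu, W. Li, CLT for linear spectral statistics of high-dimensional sample covariance matrices in elliptical distributions, J. Multivariate Anal. 191 (2022) 105007.
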